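\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\cost}{cost}

\title{The Optimal Size of Relaxations for MAP Inference\\ in Higher-Order MRFs with Piecewise Linear Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard linear programming (LP) relaxation for MAP inference spends about $L^m$ unknowns on a clique of $m$ nodes with $L$ labels. Zach and H\"ane reduced this to $O(L)$ for a fixed piecewise linear function of one label difference, and left general and higher-order piecewise linear potentials open. We determine the size of the smallest equivalent LP, up to logarithmic factors, for every fixed convex piecewise linear potential with rational coefficients. It is $L^\omega$, where $\omega$ is an explicit weighted treewidth that need not be an integer. The lower bound is unconditional, allows arbitrary auxiliary variables, and tolerates a constant additive error. For piecewise linear potentials of order $m$, convex or not, the worst-case exponent is exactly $\lceil m/2\rceil$. The second-order smoothness prior $|z_1-2z_2+z_3|$ has optimal size $\Theta(L^2)$, with or without truncation, and second-order cone constraints do not reduce it.
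\end{abstract}

\section{Introduction}

Maximum a-posteriori (MAP) inference in a Markov random field (MRF) is commonly approached through the standard LP relaxation~\cite{wj}, which has one unknown for each joint state of each clique. In image processing the labels sample an interval of intensities or depths. The clique size $m$ is then a small constant and the number $L$ of labels is large. The dependence on $L$ decides whether the relaxation can be stored at all.

Zach and H\"ane~\cite{zh} showed that $O(KL)$ unknowns per edge describe the same relaxation if the prior is a function of the label difference with $K$ linear pieces. They ended with two open directions: piecewise linear potentials that do not depend on the difference alone, and potentials of higher order. The basic higher-order example is the prior $|z_1-2z_2+z_3|$, whose truncation is used in stereo because it does not penalize slanted planes~\cite{woodford}. It has only two linear pieces, so one may hope for a relaxation of size $O(L)$ again.

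We show that no such relaxation exists, and we find the correct size in general. To each convex piecewise linear potential we attach a number $\omega$, computed from the directions of its linear pieces and of their faces. We construct an equivalent LP of size $L^\omega(\log L)^{O(1)}$, and we prove that every equivalent LP has $\Omega(L^\omega)$ inequalities. The linear size found in~\cite{zh} turns out to be the case $m=2$ of a worst-case bound $L^{\lceil m/2\rceil}$.

Our construction builds on Forney's tree realizations of linear codes~\cite{forney}, whose complexity is measured by matroid treewidth~\cite{hw,kashyap}, and on the passage from dynamic programs to LPs~\cite{mrc}. Minimal tree realizations were known to be optimal among tree realizations. Here the comparison is with all LPs. Lower bounds of this kind start with Yannakakis~\cite{yannakakis}. Strong ones are known for constraint satisfaction with a growing number of variables~\cite{clrs,pp}, and a bound $\Omega(n\log n)$ is known for stable sets in certain bipartite graphs~\cite{aprile}. These results do not cover a single fixed clique of which only the node marginals are visible. We know of no earlier superlinear lower bound for any fixed piecewise linear potential. The main new ingredient is a random family of data terms that respects the arithmetic relations between the labels.

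Section~\ref{sec:background} fixes the notation and Section~\ref{sec:main} states the results. The construction is given in Section~\ref{sec:upper}. The lower bound has two ingredients, which are treated in Sections~\ref{sec:lower} (linear constraints on the labels) and~\ref{sec:expose} (chains of cells). Section~\ref{sec:conic} extends it to the conic programs used for isotropic regularizers. In Section~\ref{sec:examples} we evaluate the exponent for concrete priors.

\section{Background}
\label{sec:background}

\subsection{Notations}

We consider one clique $V=\{1,\dots,m\}$, $m\ge2$, with labels $\{0,\dots,L\}$. For a labeling $z$, the vector $\chi_z$ is the concatenation of the one-hot encodings of $z_1,\dots,z_m$. A potential is a function $\phi$ from labelings to $\R\cup\{\infty\}$, and we put $\phi=\infty$ outside the label range. The function $\imath_C$ is $0$ on $C$ and $\infty$ elsewhere, and $[a]_+=\max\{a,0\}$.

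We often split each label into $p$ digits. A labeling is then a matrix $u\in\Z^{p\times m}$ with rows $u^1,\dots,u^p$ and columns $u_1,\dots,u_m$. For $S\subseteq V$, the matrix $u|_S$ is obtained by setting the columns outside $S$ to zero. The linear part of an affine function $g$ is $\bar g$. The linear space parallel to the affine hull of a polytope $F$ is $\dir F$. Asymptotic notation refers to $L\to\infty$.

\subsection{Approximate Inference}

In the standard relaxation, a clique with potential $\phi$ and node marginals $x$ contributes
\[
W_\phi(x)=\min\Big\{\sum\nolimits_z\pi_z\phi(z):\ \pi\text{ a probability distribution},\ \sum\nolimits_z\pi_z\chi_z=x\Big\}.
\]
A \emph{reformulation} consists of a polyhedron $\cQ$ and affine maps $x(y)$ and $\cost(y)$. It represents the function
\[
\widetilde W(x)=\min\{\cost(y):\ y\in\cQ,\ x(y)=x\}.
\]
It is \emph{$\varepsilon$-accurate} if $W_\phi-\varepsilon\le\widetilde W\le W_\phi+\varepsilon$ everywhere, and \emph{exact} if $\varepsilon=0$. An exact reformulation can replace the clique in any MRF, with any data terms, without changing the optimal value or the optimal node marginals. The programs for graphs in~\cite{zh} are of this kind.

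In upper bounds, \emph{size} counts unknowns, constraints and nonzero coefficients. In lower bounds we count only inequalities. Unknowns and equations are then free, and the coefficients are arbitrary real numbers.

\subsection{Treewidth}

For a subspace $D\subseteq\R^m$, let $D[S]$ consist of the vectors of $D$ that vanish outside $S$. The \emph{width} of a partition $\cP$ of $V$ is
\[
w_D(\cP)=\dim D-\sum_{S\in\cP}\dim D[S].
\]
A \emph{tree on $V$} is a tree with leaf set $V$ and at least one inner vertex. Deleting an inner vertex induces a partition of $V$. For subspaces $D_1,\dots,D_p$ and weights $\lambda_i\ge0$ with sum $1$, we define
\begin{equation}
\label{eq:tw}
\tw(D_1,\dots,D_p;\lambda)=\min_{\text{trees on }V}\ \max_{\text{induced }\cP}\ \sum_{i=1}^p\lambda_i\,w_{D_i}(\cP).
\end{equation}
For $p=1$ this is essentially the treewidth of a linear code~\cite{forney,kashyap}.

\section{The Main Result}
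\label{sec:main}

A \emph{convex piecewise linear potential} is a function $\theta=\max_k g_k+\imath_P$, where the $g_k$ are finitely many rational affine functions and $P\subseteq[0,1]^m$ is a rational polytope of positive dimension. A \emph{piecewise linear potential} is a minimum of finitely many convex ones. Its discretization is
\[
\theta_L(z)=L\,\theta(z/L).
\]
For a homogeneous prior such as $|z_1-2z_2+z_3|$, this is the same formula evaluated on integer labels.

The \emph{cells} of a convex $\theta$ are the sets $\arg\min(\theta-g)$ with $g$ affine. They are the projections of the bounded faces of the epigraph. Hence they form a finite complex of rational polytopes that covers $P$, and $\theta$ is affine on each of them. We set
\begin{equation}
\label{eq:omega}
\omega(\theta)=\max\Big\{1,\ \max_{F_1\subseteq\dots\subseteq F_p}\ \max_\lambda\ \tw(\dir F_1,\dots,\dir F_p;\lambda)\Big\},
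\end{equation}
where $F_1\subseteq\dots\subseteq F_p$ ranges over chains of cells. Repeated cells can be merged, and Eq.~\ref{eq:tw} is piecewise linear in $\lambda$. So the maximum is attained and is a computable rational number.

\begin{theorem}
\label{thm:main}
Let $\theta$ be a convex piecewise linear potential and $\omega=\omega(\theta)$.
\begin{itemize}
\item[(a)] $\theta_L$ has an exact reformulation of size $L^\omega(\log L)^{O(1)}$.
\item[(b)] There are $\varepsilon>0$ and an integer $q\ge1$ such that, for $L$ divisible by $q$, every $\varepsilon$-accurate reformulation of $\theta_L$ has $\Omega(L^\omega)$ inequalities.
\end{itemize}
All constants depend only on $\theta$.
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:upper}. For (b) with $\omega>1$, take a chain and weights that attain Eq.~\ref{eq:omega}, omit the cells of weight zero, and combine Propositions~\ref{prop:lower} and~\ref{prop:expose}.

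Let $\omega=1$. For suitable $q$, the polytope $LP$ contains $\Omega(L)$ integer points on a line, and their one-hot encodings are affinely independent. So $x(\cQ)$ is a polytope of dimension $\Omega(L)$. A bounded affine image of a polyhedron with $r$ inequalities has dimension at most $r$, because the map is constant along the lines contained in the polyhedron.
\end{proof}

The following consequences are derived in Section~\ref{sec:examples}.

\begin{theorem}
\label{thm:cor}
\leavevmode
\begin{itemize}
\item[(a)] Every piecewise linear potential of order $m$, convex or not, has exact reformulations of size $L^{\lceil m/2\rceil}(\log L)^{O(1)}$. For every $m\ge2$, some convex one requires $\Omega(L^{\lceil m/2\rceil})$ inequalities.
\item[(b)] Fix $h\in\Z^m$ with sum zero and at least three nonzero entries. Let $\vartheta(0)=0$ and $\vartheta\ge1$ on the other integers, where $\vartheta$ may depend on $L$. The smallest exact reformulation of $\vartheta(h\cdot z)$ has size $\Theta(L^2)$.
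\item[(c)] Let $\theta$ be convex. If for every cell $F$ the space $\dir F$ can be defined by equations with at most two unknowns each, then $\omega(\theta)=1$. Otherwise $\omega(\theta)\ge2$.
\item[(d)] There is a convex potential of order $6$ with $\omega=7/3$.
\end{itemize}
The lower bounds in (a) and (b) hold for all large $L$, and also for $\varepsilon$-accurate reformulations with a constant $\varepsilon>0$.
\end{theorem}

\begin{remark}
Some divisibility condition is needed in Theorem~\ref{thm:main}(b), since $LP$ may contain no integer point. The constants in our lower bounds are very small, so the results concern growth rates. They bound reformulations that are chosen before the data terms, and not the running time of arbitrary algorithms.
\end{remark}

\begin{remark}
Chains appear in Eq.~\ref{eq:omega} because the leading digits of a labeling can be confined to a small cell while its trailing digits move in a larger one. The weight $\lambda_i$ is the fraction of digits governed by $F_i$. The order of maximum and minimum resembles Marx's submodular width~\cite{marx}.
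\end{remark}

\section{Compact Reformulations}
\label{sec:upper}

In this section we cover the labelings in a cell by a few sets that are described by linear equations on digits. Each such set has a small LP.

\subsection{Linear Constraints on Digits}

The first lemma is Forney's construction~\cite{forney} written as an LP.

\begin{lemma}
\label{lem:tree}
Let $D_1,\dots,D_p$ be rational subspaces and $1\le N_i\le L^{\lambda_i}$. Let $X$ be the set of matrices whose $i$-th row lies in $\{0,\dots,N_i-1\}^m$ and in a prescribed translate of $D_i$, for all $i$. Regard the columns as labels. Then the node marginals of the distributions on $X$ are described by an LP of size $O(L+L^{\tw(D_1,\dots,D_p;\lambda)})$. The constant depends only on the subspaces.
\end{lemma}

\begin{proof}
Write the linear conditions as $Hu=b$, where the integer map $H$ acts on each row separately and depends only on the $D_i$. Root an optimal tree at an inner vertex. The \emph{state} of an edge is $H(u|_S)$, where $S$ is the set of leaves below it. The \emph{configuration} of an inner vertex is the list of the states of its edges, and that of a leaf $t$ is $u_t$. We admit only configurations that arise from some $u\in X$.

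Suppose that admissible configurations are chosen at all vertices and agree on every edge. Let $u$ be formed by the leaves. By induction from the leaves, each edge has the state $H(u|_S)$, and the root gives $Hu=b$. Thus $u\in X$.

The LP has a distribution on the admissible configurations of each vertex. It requires the two ends of an edge to induce the same distribution of states. On a tree, such local distributions are the marginals of a joint one, obtained by sampling from the root downwards. Hence the LP is correct.

A leaf has at most $\prod_iN_i\le L$ configurations. At an inner vertex with partition $\cP$, row $i$ contributes a fixed integer linear function of $u^i$. Its kernel on $D_i$ is $\bigoplus_{S\in\cP}D_i[S]$, so it takes $O(N_i^{w_{D_i}(\cP)})$ values. Multiplying over $i$ gives the bound.
\end{proof}

\subsection{Covering a Cell}

The next step is a discrete Whitney decomposition: each inequality is checked at the coarsest scale that its slack permits.

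\begin{lemma}
\label{lem:cover}
Let $Q$ be a cell of a convex $\theta$. Then $LQ\cap\Z^m$ is a union of $(\log L)^{O(1)}$ sets, each of which has an LP of size $O(L^{\omega(\theta)})$ for its node marginals.
\end{lemma}

\begin{proof}
Write $Q=\{\xi:g_j(\xi)\ge0\text{ for all }j\}$ with integer affine functions $g_j$, and let $A=\max_j\|\bar g_j\|_1$. Let $\sigma=\lfloor\log_2(\nu L)\rfloor$ for a small constant $\nu\in(0,1)$. We may assume $\sigma\ge1$.

Fix $z\in LQ\cap\Z^m$. Let $s_j$ be the largest $s\in\{0,\dots,\sigma\}$ with $A(2^s-1)\le Lg_j(z/L)$. List the distinct numbers among $\sigma$, $0$ and the $s_j$ as $\sigma=\sigma_0>\dots>\sigma_p=0$. For $i\ge1$ put
\[
F_i=\{\xi\in Q:\ g_j(\xi)=0\text{ whenever }s_j\le\sigma_i\}.
\]
The constraints defining $F_i$ satisfy $g_j(z/L)<A2^{\sigma_i+1}/L$. If we write $z/L$ as a convex combination of the vertices of $Q$, the vertices outside $F_i$ therefore have total weight $O(2^{\sigma_i}/L)$. This is less than $1$ for small $\nu$. So $F_1\subseteq\dots\subseteq F_p$ is a chain of nonempty cells, and $z$ has distance $O(2^{\sigma_i})$ from $LF_i$.

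Put $D_0=\{0\}$, $D_i=\dir F_i$ and $z^{[i]}=\lfloor z/2^{\sigma_i}\rfloor$, and define
\[
X(z)=\{y\in\Z^m:\ y^{[i]}-z^{[i]}\in D_i\text{ for }i=0,\dots,p\}.
\]
This set contains $z$. It also lies in $LQ$. Indeed, if $s_j=\sigma_i$, then $\bar g_j$ vanishes on $D_i$, so $|\bar g_j(y-z)|\le A(2^{s_j}-1)\le Lg_j(z/L)$.

There are $(\log L)^{O(1)}$ choices of $(s_j)_j$, and each determines the chain. The vector $z^{[0]}$ has $O(1)$ possible values. For $i\ge1$, the integer vector $z^{[i]}$ is within distance $O(1)$ of $2^{-\sigma_i}LF_i$, so it lies in one of $O(1)$ translates of $D_i$. Hence there are only $(\log L)^{O(1)}$ different sets $X(z)$.

Finally, let $N_i=2^{\sigma_{i-1}-\sigma_i}$ and $\lambda_i=(\sigma_{i-1}-\sigma_i)/\sigma$, so that $N_i\le L^{\lambda_i}$. Consider the digits $u^i(y)=y^{[i]}-N_iy^{[i-1]}\in\{0,\dots,N_i-1\}^m$. Since $D_{i-1}\subseteq D_i$, membership in $X(z)$ is equivalent to $y^{[0]}=z^{[0]}$ and $u^i(y)\in u^i(z)+D_i$ for all $i\ge1$. Lemma~\ref{lem:tree} applies.
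\end{proof}

\subsection{Minimum of Potentials}

\begin{proposition}
\label{prop:upper}
If $\theta=\min_k\theta^k$ with convex piecewise linear $\theta^k$, then $\theta_L$ has an exact reformulation of size $L^{\max_k\omega(\theta^k)}(\log L)^{O(1)}$.
\end{proposition}

\begin{proof}
We use the disjunctive construction of Balas~\cite{balas}, which also underlies~\cite{zh}. Apply Lemma~\ref{lem:cover} to every cell of every $\theta^k$. In each resulting LP, replace the total mass $1$ by a nonnegative unknown, and require these masses to sum to $1$. Let $x$ be the sum of the node marginals of the parts. Since $\theta^k$ is affine on a cell, the cost of each part is linear in its node marginals. The program thus optimizes over distributions on pairs of a labeling and a part containing it. Choosing the cheapest part for each labeling gives $W_{\theta_L}$.
\end{proof}

\section{A Lower Bound for Linear Constraints}
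\label{sec:lower}

In this section we fix rational subspaces $D_1,\dots,D_p$ and positive weights $\lambda$ with $\tau=\tw(D_1,\dots,D_p;\lambda)>0$. For integers $N_i=\Theta(L^{\lambda_i})$ let
\[
\Gamma=\{u\in\Z^{p\times m}:u^i\in D_i\text{ for all }i\},\qquad
U=\prod_{i=1}^p\{-N_i,\dots,N_i\},\qquad X=\Gamma\cap U^m.
\]
Here $U^m$ is the set of matrices with all columns in $U$. We say that $\phi$ \emph{exposes $X$ with factor $M>0$} if there are injective maps $\zeta_t:U\to\Z$ and functions $b_t:U\to\R$ such that
\begin{equation}
\label{eq:expose}
E(u)=M\phi(\zeta(u))+\sum_tb_t(u_t),\qquad \zeta(u)=(\zeta_t(u_t))_{t\in V},
\end{equation}
is $0$ on $X$ and at least $1$ on $U^m\setminus X$.

\begin{proposition}
\label{prop:lower}
There is a constant $\varepsilon_0>0$ with the following property. If $\phi$ exposes $X$ with factor $M$ and $M\varepsilon\le\varepsilon_0$, then every $\varepsilon$-accurate reformulation of $\phi$ has $\Omega(L^\tau)$ inequalities. The constants do not depend on $\phi$ or $M$.
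\end{proposition}

We will construct a random sum $f$ of unary terms that is nonnegative on $X$. It equals $1$ at certain points, called peaks, which form a constant fraction of $X$ in expectation. In any fixed subset of $X$, all but $O(|X|/L^\tau)$ of the peaks are accompanied by a proportional number of zeros of $f$. One inequality of a reformulation can therefore account for only $O(|X|/L^\tau)$ peaks.

Throughout, $n=pm$ and $d(S)=\sum_i\lambda_i\dim D_i[S]$. The function $d$ is supermodular with $d(\emptyset)=0$. The weighted width of a partition is $d(V)-\sum_{S\in\cP}d(S)$, and $|X|=\Theta(L^{d(V)})$.

\subsection{An Obstruction to Narrow Trees}

Call a partition \emph{narrow} if its weighted width is less than $\tau$. The following lemma is a case of the duality theorem of Amini, Mazoit, Nisse and Thomass\'e~\cite{amnt}. We include a proof along the lines of~\cite{lmt}.

\begin{lemma}
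\label{lem:bramble}
There is a family $\cB$ of subsets of $V$, each with at least two elements, such that $\cB$ is closed under supersets, any two members intersect, and every narrow partition has a block in $\cB$.
\end{lemma}

\begin{proof}
A \emph{partial tree} is a tree with an inner vertex whose leaves carry disjoint, possibly empty sets with union $V$, such that all inner vertices induce narrow partitions. Every partial tree has a leaf set with at least two elements. Otherwise, pruning empty leaves would give a tree on $V$ of width less than $\tau$.

Choose $\cB$ minimal among the families of sets of size at least two that are closed under supersets and contain a leaf set of every partial tree. Stars show that every narrow partition has a block in $\cB$.

Suppose that $A_1,A_2\in\cB$ are disjoint. We may take both to be minimal members. By the minimality of $\cB$, there are partial trees $\mathcal T_1,\mathcal T_2$ whose only leaf sets in $\cB$ are $A_1$ and $A_2$, respectively. Among the sets $Y$ with $A_1\subseteq Y\subseteq V\setminus A_2$, choose one that maximizes $d(Y)+d(V\setminus Y)$.

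In $\mathcal T_1$ replace $A_1$ by $Y$, and every other leaf set $S$ by $S\setminus Y$. An induced partition $(S_0,\dots,S_k)$ with $A_1\subseteq S_0$ becomes $(S_0\cup Y,S_1\setminus Y,\dots,S_k\setminus Y)$. Supermodularity gives
\begin{align*}
d(S_0\cup Y)+d(S_0\cap Y)&\ge d(S_0)+d(Y),\\
d\big(V\setminus(S_0\cap Y)\big)+\sum_{j\ge1}d(S_j\setminus Y)&\ge d(V\setminus Y)+\sum_{j\ge1}d(S_j),
\end{align*}
the second line by adding $S_1,\dots,S_k$ to $V\setminus Y$ one at a time. The set $S_0\cap Y$ was a candidate for $Y$. Adding the two lines therefore shows that the width has not increased.

Modify $\mathcal T_2$ in the same way with $V\setminus Y$. Delete the two leaves carrying $Y$ and $V\setminus Y$, and join their neighbors. We obtain a partial tree in which every leaf set is contained in a non-member of $\cB$, a contradiction.
\end{proof}

A node $t$ is an \emph{anchor} of $v\in\Gamma$ if every set $S\ni t$ with $v|_S\in\Gamma$ belongs to $\cB$. For example, for the single equation $v_1+v_2+v_3=0$ the family $\cB$ consists of all sets of size at least two. The anchors of $v$ are then its nonzero positions.

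\subsection{Random Data Terms}

We map labels to the circle $\T=\R/\Z$ by random dilations, a device familiar from Erd\H{o}s's work on sum-free sets~\cite{erdos}. Let $\|\cdot\|$ denote the distance to $0$ on $\T$, and the maximum of these distances on powers of $\T$.

Write $\Gamma=\{u\in\Z^n:h\cdot u=0\text{ for }h\in\mathcal H\}$ with a finite set $\mathcal H\subseteq\Z^n$. Let $G\subseteq\T^n$ be the compact group defined by the same equations. Fix $\delta>0$ with $16\delta\|h\|_1<1$ for all $h\in\mathcal H$. Fix a finite $\delta$-net $\mathcal N$ of $\T^n$, and put $\eta=1/(4m|\mathcal N|)$.

A point $c\in\mathcal N$ is \emph{popular} for $v\in\Gamma$ if $\|\alpha v-c\|\le\delta$ has probability at least $\eta$ for uniform $\alpha\in\T$. Thus $\alpha v$ is within $\delta$ of a popular point with probability at least $1-1/(4m)$.

Two vectors with anchors are \emph{equivalent} if they have the same smallest anchor and the same popular points. There are finitely many classes. Choose one vector from each. These vectors, together with the zero vector, are the \emph{colors}. A \emph{target} $\gamma$ assigns to every nonzero color $\kappa$ a point $\gamma(\kappa)$ that is popular for it, and has $\gamma(0)=0$.

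For each of the finitely many targets we create $mn+1$ \emph{tests}. Each test has its own independent, uniformly distributed pair $(\alpha,\beta)\in\T\times G$. The total number $T$ of tests is a constant. A column $u_t\in\Z^p$ at node $t$ \emph{passes} a test with target $\gamma$ for the color $\kappa$ if
\[
\|\alpha u_t+\beta_t-\gamma(\kappa)_t\|\le3\delta.
\]
It \emph{has color} $\kappa$ if it passes all but at most $n$ of the $T$ tests for $\kappa$. A column can have several colors. Define
\[
a_t(u_t)=\begin{cases}-1&\text{if $u_t$ has a nonzero color whose smallest anchor is $t$},\\ m&\text{if $u_t$ has no color},\\ 0&\text{otherwise},\end{cases}
\qquad f(u)=1+\sum_ta_t(u_t).
\]
A point $e\in X$ is a \emph{peak} if $\|\alpha e+\beta\|\le\delta$ in every test. Since $\alpha e\in G$, the pair $(\alpha,\alpha e+\beta)$ is uniform on $\T\times G$. Hence each $e$ is a peak with the same constant probability $\pi_0>0$. Conditional on this event, the $\alpha$'s are still independent and uniform.

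\begin{lemma}
\label{lem:valid}
For every outcome of the tests, $f\ge0$ on $\Gamma$ and $f=1$ at every peak. If all columns of $u\in\Gamma$ have a common nonzero color, then $f(u)=0$.
\end{lemma}

\begin{proof}
Let $u\in\Gamma$, and let $V$ be partitioned into sets $S_\kappa$ such that $u_t$ has color $\kappa$ for all $t\in S_\kappa$. We claim that
\begin{equation}
\label{eq:split}
\kappa|_{S_\kappa}\in\Gamma\quad\text{for every }\kappa.
\end{equation}
Otherwise $h\cdot\kappa|_{S_\kappa}\ne0$ for some $\kappa$ and some $h\in\mathcal H$. For the at most $m$ colors in use, draw auxiliary independent uniform $\alpha_\kappa\in\T$, and put $\xi=\sum_\kappa\alpha_\kappa\,\kappa|_{S_\kappa}$. Then $h\cdot\xi$ is uniform, so $\|h\cdot\xi\|\ge1/4$ with probability $1/2$. With probability at least $3/4$, each $\alpha_\kappa\kappa$ with $\kappa\ne0$ is within $\delta$ of a point popular for $\kappa$. Fix values with both properties, and extend these popular points to a target $\gamma$.

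Each column fails at most $n$ tests for its color. So one of the $mn+1$ tests with target $\gamma$ is passed by all columns. In that test, $\|\alpha u+\beta-\xi\|\le4\delta$. As $h\cdot(\alpha u+\beta)=0$, we get $\|h\cdot\xi\|\le4\delta\|h\|_1<1/4$. This contradiction proves Eq.~\ref{eq:split}.

If some column of $u$ has no color, then $f(u)>0$. Otherwise choose for each $t$ a color of $u_t$, with smallest anchor $t$ whenever possible. If $a_t(u_t)=-1$, then the block containing $t$ is in $\cB$ by Eq.~\ref{eq:split}. Two such nodes have different colors and would give disjoint members of $\cB$. Hence at most one term is negative, and $f(u)\ge0$.

All columns of a peak $e$ have color $0$. If $a_t(e_t)=-1$, then Eq.~\ref{eq:split} for the blocks $\{t\}$ and $V\setminus\{t\}$ gives $\{t\}\in\cB$, which is impossible. So $f(e)=1$. Finally, a common nonzero color makes all terms nonpositive and one of them $-1$. Together with $f\ge0$ this gives $f(u)=0$.
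\end{proof}

\subsection{Peaks Are Accompanied by Zeros}

Let $\Pi$ be the set of peaks and $Z=\{u\in X:f(u)=0\}$. For each $c\in\mathcal N$ fix a real trigonometric polynomial $\psi_c$ on $\T^n$ with
\begin{equation}
\label{eq:psi}
\mathbf 1[\|\xi-c\|\le\delta]-\eta/2\ \le\ \psi_c(\xi)\ \le\ \mathbf 1[\|\xi-c\|\le2\delta].
\end{equation}
To obtain it, take a continuous function between the two indicators, subtract $\eta/4$, and approximate uniformly within $\eta/4$. Let $\cF\subseteq\Z^n$ be the finite set consisting of all frequencies of the $\psi_c$ and all vectors $h|_S$ with $h\in\mathcal H$ and $S\subseteq V$. We regard its elements as linear forms.

A \emph{sunflower} is a set $Y\subseteq X$ with $|Y|\ge2$ such that every form in $\cF$ is constant or injective on $Y$, and the difference of any two distinct elements has an anchor. This adapts the delta-system method (see e.g.~\cite{furedi}) to linear forms.

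\begin{lemma}
\label{lem:sunflower}
There is a number $B=O(|X|/L^\tau)$ such that, for all integers $s\ge2$, every $R\subseteq X$ with $|R|>B(s|\cF|)^n$ contains a sunflower with at least $s$ elements.
\end{lemma}

\begin{proof}
Say that $S$ \emph{splits} $R$ if $(u-u')|_S\in\Gamma$ for all $u,u'\in R$. Call $R$ \emph{thin} if $V$ is covered by sets $S_1,\dots,S_k\notin\cB$ that split $R$.

In that case the sets $S_j'=S_j\setminus(S_1\cup\dots\cup S_{j-1})$ form a partition with no block in $\cB$. It is not narrow, so $\sum_jd(S'_j)\le d(V)-\tau$. If $u,u'\in R$ agree on $S_1\cup\dots\cup S_{j-1}$, then $(u-u')|_{S_j'}=(u-u')|_{S_j}\in\Gamma$. Once the earlier columns are known, the columns in $S_j'$ thus have at most
\[
\prod_i(4N_i+1)^{\dim D_i[S'_j]}=O(L^{d(S'_j)})
\]
possible values. Consequently all thin sets have size at most some $B=O(L^{d(V)-\tau})$, with $B\ge1$.

We now show by induction on $k$ that a set $R$ of affine dimension at most $k$ with $|R|>B(s|\cF|)^k$ contains the required sunflower. For $k=0$ there is no such set. For $k\ge1$, let $\cF_R$ consist of the forms in $\cF$ that are not constant on $R$. Let $Y$ be a maximal subset of $R$ on which all of them are injective.

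Suppose that $|Y|\ge s$. For distinct $u,u'\in Y$, we have $(u-u')|_S\in\Gamma$ exactly if no form $h|_S$ lies in $\cF_R$, that is, if $S$ splits $R$. As $R$ is not thin, $u-u'$ has an anchor. So $Y$ is a sunflower.

Suppose that $|Y|<s$. Then $Y\ne R$, so $\cF_R$ is nonempty. By maximality, the slices $\{u\in R:g\cdot u=g\cdot y\}$ with $g\in\cF_R$ and $y\in Y$ cover $R$. They have affine dimension at most $k-1$, and the induction hypothesis applies to the largest one.
\end{proof}

Let $K$ be the number of colors and $\rho=(\eta/4)^T/(2K)$. A sunflower $Y$ is \emph{hit} if $|Y\cap Z|\ge\rho|Y|$.

\begin{lemma}
\label{lem:hit}
For every sunflower $Y$ and every $e\in Y$,
\[
\Pr[\,Y\text{ is not hit}\mid e\in\Pi\,]=O(|Y|^{-n-1}).
\]
\end{lemma}

\begin{proof}
For some nonzero color $\kappa$, at least $|Y|/(2K)$ elements $u\in Y\setminus\{e\}$ have $u-e$ equivalent to $\kappa$. Start with the set $Y'$ of these elements, and reveal the values $\alpha$ of the tests one at a time. For a test with target $\gamma$, consider
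\[
\Sigma=\sum_{u\in Y'}\psi_{\gamma(\kappa)}\big(\alpha(u-e)\big).
\]
The point $\gamma(\kappa)$ is popular for each $u-e$, so the mean of $\Sigma$ is at least $\eta|Y'|/2$.

The terms for $u$ and $u'$ are uncorrelated unless $g'\cdot(u'-e)=-g\cdot(u-e)\ne0$ for some $g,g'\in\cF$. Such a form $g'$ is not constant on $Y$, hence injective. So each term is correlated with at most $|\cF|^2$ terms. Since $|\psi_c|\le1$, the variance of $\Sigma$ is at most $|\cF|^2|Y'|$.

Call the test \emph{bad} if $\Sigma<\eta|Y'|/4$. By Chebyshev's inequality this has conditional probability $O(1/|Y'|)$. After a bad test we leave $Y'$ unchanged. Otherwise we keep only the $u\in Y'$ with $\|\alpha(u-e)-\gamma(\kappa)\|\le2\delta$. By Eq.~\ref{eq:psi} these form at least an $\eta/4$ fraction. Since $e$ is a peak, all their columns pass this test for $\kappa$.

We have $|Y'|\ge\rho|Y|$ throughout. Hence more than $n$ tests are bad with probability $O(|Y|^{-n-1})$. If at most $n$ are bad, all columns of the surviving elements have color $\kappa$. These elements lie in $Z$ by Lemma~\ref{lem:valid}.
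\end{proof}

\begin{lemma}
\label{lem:corrupt}
For every fixed $R\subseteq X$,
\[
\mathbb E\,\big[\,|R\cap\Pi|-\rho^{-1}|R\cap Z|\,\big]_+=O(B).
\]
\end{lemma}

\begin{proof}
Repeatedly remove a largest sunflower from $R$ until none is left. This process does not depend on the tests. Call a peak in $R$ \emph{exceptional} unless it lies in a removed sunflower that is hit. The number of other peaks in $R$ is at most $\rho^{-1}|R\cap Z|$.

By Lemma~\ref{lem:sunflower}, $O(B)$ points are left at the end. By the same lemma, the removed sunflowers with size in $[2^j,2^{j+1})$ contain at most $B(2^{j+1}|\cF|)^n$ points in total. Lemma~\ref{lem:hit} now bounds the expected number of exceptional peaks by
\[
O(B)+\sum_{j\ge1}O\big(B\,2^{jn}\,2^{-j(n+1)}\big)=O(B).\qedhere
\]
\end{proof}

\subsection{Counting the Inequalities}

The last step is the standard combination of Yannakakis's factorization~\cite{yannakakis} with a corruption bound~\cite{razborov,bfps}.

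\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\varepsilon_0=\rho\pi_0/(4m)$ and $\varepsilon'=2mM\varepsilon\le\rho\pi_0/2$. Since $W_\phi(\chi_z)=\phi(z)$, we can fix for each $u\in X$ a point $y_u\in\cQ$ with $x(y_u)=\chi_{\zeta(u)}$ and $|\cost(y_u)-\phi(\zeta(u))|\le\varepsilon$.

We have $f\ge0$ on $X$ and $f\ge1-m$ everywhere, so $mE+f\ge0$ on $U^m$. Give sufficiently large unary costs to the labels outside $\zeta_t(U)$. This yields an affine function $\ell$ such that $mM\phi(z)+\ell(\chi_z)$ is nonnegative for all labelings, and equals $f(u)$ at $z=\zeta(u)$ for $u\in X$. Hence $mMW_\phi+\ell\ge0$. The affine function $\hat f(y)=mM(\cost(y)+\varepsilon)+\ell(x(y))$ therefore satisfies
\begin{equation}
\label{eq:fhat}
\hat f\ge0\text{ on }\cQ,\qquad f(u)\le\hat f(y_u)\le f(u)+\varepsilon'\quad(u\in X).
\end{equation}

Let $\cQ$ have $r$ inequalities, let $s_j(u)$ be the slack of the $j$-th one at $y_u$, and put $s_0=1$. Discard the $s_j$ that vanish on all of $X$, and scale the others to have maximum $1$. These functions do not depend on the tests. By Farkas' lemma, $\hat f(y_u)=\sum_j\mu_js_j(u)$ with $\mu_j\ge0$. Evaluating at a maximizer of $s_j$ gives $\mu_j\le m^2+2$. With $R_{j,a}=\{u\in X:s_j(u)>a\}$ we obtain
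\begin{align*}
|\Pi|-\rho^{-1}\varepsilon'|X|
&\le\sum_{e\in\Pi}\hat f(y_e)-\rho^{-1}\sum_{u\in Z}\hat f(y_u)\\
&\le(m^2+2)\sum_j\int_0^1\big[\,|R_{j,a}\cap\Pi|-\rho^{-1}|R_{j,a}\cap Z|\,\big]_+\,da.
\end{align*}
Taking expectations and using Lemma~\ref{lem:corrupt} gives $\pi_0|X|/2\le(r+1)\,O(B)$. Thus $r=\Omega(L^\tau)$.
\end{proof}

\section{Exposing a Chain of Cells}
\label{sec:expose}

In this section we show that unary terms can force each digit of a labeling to move parallel to its own cell.

\begin{proposition}
\label{prop:expose}
Let $F_1\subseteq\dots\subseteq F_p$ be cells of a convex $\theta$, let $D_i=\dir F_i$, and let all $\lambda_i$ be positive. There are constants $M$ and $q$ such that, for all large multiples $L$ of $q$, the potential $\theta_L$ exposes $X$ with factor $M$ for suitable $N_i=\Theta(L^{\lambda_i})$.
\end{proposition}

\begin{proof}
Write $F_p=\{\xi:g_j(\xi)\ge0\text{ for all }j\}$ with integer affine $g_j$. Let $\ell_j$ be the largest $i$ such that $g_j$ vanishes on $F_i$, or $0$ if there is none. Each $F_i$ is a face of $F_p$, so
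\begin{equation}
\label{eq:Di}
D_i=\{v:\bar g_j(v)=0\text{ whenever }\ell_j\ge i\}.
\end{equation}
Choose a rational point $\xi^i$ in the relative interior of $F_i$. Then $g_j(\xi^i)$ is zero for $i\le\ell_j$ and positive for $i>\ell_j$.

Fix a small rational $\nu>0$, and $q\ge2$ such that $q\xi^1$ and all $q\nu\xi^i$ are integral. Put $L_0=L$. For $i\ge1$ let $L_i$ be the largest power of $q$ not exceeding $L^{\lambda_{i+1}+\dots+\lambda_p}$, so that $L_p=1$. Set $N_i=\lfloor\nu^2L_{i-1}/L_i\rfloor$ and
\[
\zeta(u)=L\xi^1+\nu\sum_{i=1}^{p-1}L_i(\xi^{i+1}-\xi^1)+\sum_{i=1}^pL_iu^i.
\]
This vector is integral for large multiples $L$ of $q$. For $u\in U^m$ we have
\begin{equation}
\label{eq:carry}
\sum_{k>i}L_k\|u^k\|_\infty\le p\nu^2L_i,
\end{equation}
so each $\zeta_t$ is injective when $\nu$ is small.

Define the integer linear forms $\Psi_j(u)=\sum_{1\le i\le\ell_j}L_i\bar g_j(u^i)$. By Eq.~\ref{eq:carry}, the first nonzero term of such a sum exceeds the rest in absolute value. By Eq.~\ref{eq:Di}, all $\Psi_j$ therefore vanish at $u\in U^m$ exactly if $u\in X$.

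If $\ell_j=0$, then $g_j(\zeta(u)/L)>0$ for small $\nu$ and large $L$. If $\ell=\ell_j\ge1$, then
\[
Lg_j(\zeta(u)/L)=\Psi_j(u)+e_j(u)\quad\text{with}\quad0\le e_j(u)\le L_\ell/2.
\]
Indeed, $e_j=0$ for $\ell=p$. For $\ell<p$ we have $e_j=\nu L_\ell g_j(\xi^{\ell+1})+O(\nu^2L_\ell)+O(L_{\ell+1})$, with constants independent of $\nu$. Since $\Psi_j$ is a multiple of $L_\ell$, it follows in all cases that
\[
[-\Psi_j(u)]_+\le2L\,[-g_j(\zeta(u)/L)]_+.
\]
It also follows that $\zeta(u)/L\in F_p$ for $u\in X$.

Choose an affine $g$ such that $\theta-g$ is nonnegative and vanishes exactly on $F_p$. For large $M$, the inequality $M(\theta-g)\ge4\sum_j[-g_j]_+$ holds at the vertices of all cells. It then holds everywhere, because on each cell the left side is affine and the right side is convex. Hence
\[
E(u):=ML\,(\theta-g)(\zeta(u)/L)+\sum_j\Psi_j(u)\ \ge\ \sum_j|\Psi_j(u)|.
\]
So $E\ge1$ on $U^m\setminus X$, while $E=0$ on $X$. The difference $E-M\theta_L\circ\zeta$ is affine in $u$, so $E$ has the form of Eq.~\ref{eq:expose}.
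\end{proof}

\section{Isotropic Regularizers and Conic Programs}
\label{sec:conic}

The programs with reduced grid bias in~\cite{zh} contain Euclidean norms, which raises the question whether conic constraints allow smaller reformulations. Let $\cQ$ be given by linear equations and $r$ constraints $s_j(y)\in\mathcal K_j$, where the $s_j$ are affine and the $\mathcal K_j$ are closed convex cones. We assume that the minimum defining $\widetilde W$ is attained where it is finite. We also assume that every chain of faces of each $\mathcal K_j$ has at most a constant number $b$ of members. This covers second-order cones of any dimension and semidefinite blocks of bounded order. Chains of faces were used to obstruct conic formulations by Saunderson~\cite{saunderson}.

\begin{proposition}
\label{prop:conic}
In the setting of Section~\ref{sec:lower}, let $\phi$ expose $X$ with any factor. Every exact conic reformulation as above has $r=\Omega(L^\tau)$.
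\end{proposition}

\begin{proof}
We may assume $r\ge1$. Construct $y_u$ and $\hat f$ as before, so that Eq.~\ref{eq:fhat} holds with $\varepsilon'=0$. For $Y\subseteq X$ let $\Phi_j(Y)$ be the smallest face of $\mathcal K_j$ that contains $s_j(y_u)$ for all $u\in Y$.

Call $Y$ \emph{$j$-stable} if $\Phi_j(Y')=\Phi_j(Y)$ for all $Y'\subseteq Y$ with $|Y'|\ge\rho|Y|$. By passing at most $b$ times to a subset with a smaller face, we find in every set a $j$-stable subset of relative size at least $\rho^b$. So Lemma~\ref{lem:sunflower} holds for $j$-stable sunflowers, with $|\cF|$ replaced by $\lceil\rho^{-b}\rceil|\cF|$. For each $j$, run the proof of Lemma~\ref{lem:corrupt} on $R=X$ with $j$-stable sunflowers. The expected number of peaks that are exceptional for $j$ is $O(B)$.

Suppose that a peak $e$ is exceptional for no $j$. Then $Z\ne\emptyset$, and $s_j(y_e)\in\Phi_j(Z)$ for all $j$. Let $\bar y$ be the average of the $y_u$ with $u\in Z$. The point $s_j(\bar y)$ lies in the relative interior of $\Phi_j(Z)$. Hence $\bar y+a(\bar y-y_e)\in\cQ$ for small $a>0$. But $\hat f$ has the value $-a$ there, contrary to Eq.~\ref{eq:fhat}. So every peak is exceptional for some $j$, and $\pi_0|X|\le r\,O(B)$.
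\end{proof}

\begin{remark}
Consider the isotropic total variation on a forward difference stencil,
\[
\phi(z)=\sqrt{(z_2-z_1)^2+(z_3-z_1)^2}.
\]
The function $\sqrt2\,\phi(z)-(z_2-z_3)$ is nonnegative, and it vanishes exactly if $z_2-z_1=z_1-z_3\ge0$. Take $N=\lfloor L/6\rfloor$ and $\zeta(u)=(3N,5N,N)+u$. Then $\phi$ exposes the solutions of $u_2+u_3=2u_1$, with a factor depending on $L$. This equation has treewidth $2$, so an exact reformulation of $\phi$ needs $\Omega(L^2)$ second-order cones.
\end{remark}

\section{Exponents of Particular Priors}
\label{sec:examples}

We now prove Theorem~\ref{thm:cor}. One observation is used twice. Suppose that a rational subspace $D$ contains the constant vectors, that $\phi=0$ on the labelings in $D$, and that $\phi\ge1$ on all others. With $p=1$, $N_1=\lfloor L/2\rfloor$ and $\zeta_t(u_t)=u_t+N_1$, the potential exposes $X$ with factor $1$. Proposition~\ref{prop:lower} then gives the bound $\Omega(L^{\tw(D)})$ for all large $L$.

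\subsection{The Worst Case for a Given Order}

Take a tree with two inner vertices, each adjacent to a set $S$ of at most $\lceil m/2\rceil$ leaves. The partition at such a vertex has the block $V\setminus S$. For any $D$, its width is at most $\dim D-\dim D[V\setminus S]\le|S|$. So $\omega\le\lceil m/2\rceil$, and Proposition~\ref{prop:upper} gives the upper bound in (a).

For the lower bound let $k=\lceil m/2\rceil$, and let $\theta$ be the $L^1$-norm of the $k$-th order differences of the sequence of labels. For $m=2$ this is $|z_1-z_2|$, and for $m=3$ it is the second-order prior. Its kernel $D$ consists of the values of polynomials of degree less than $k$. Every nonzero vector of $D$ has at least $m-k+1>m/2$ nonzero entries. Every tree on $V$ has an inner vertex all of whose blocks have size at most $m/2$, and the width there is $\dim D=k$ (compare~\cite{kt}). This proves (a).

\subsection{Second-Order Priors}

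Suppose that $D^\perp$ contains a nonzero vector $h$ of inclusion-minimal support with at least three nonzero entries. In any tree on $V$, some inner vertex puts three of these positions into different blocks $S_1,S_2,S_3$. The forms $h|_{S_1}$ and $h|_{S_2}$ vanish on $\bigoplus_{S\in\cP}D[S]$. They are linearly independent on $D$, since a dependence would give a nonzero vector of $D^\perp$ with smaller support. Hence
\begin{equation}
\label{eq:two}
\tw(D)\ge2.
\end{equation}
With $D=h^\perp$ this gives the lower bound in (b).

For the upper bound, use a layered graph whose vertices in layer $t$ are the $O(L)$ values of $h_1z_1+\dots+h_tz_t$. Each vertex has one outgoing arc per label of the next node, and $\vartheta$ is charged in the last layer. Unit flows in this graph form an exact reformulation of size $O(L^2)$.

\subsection{Priors of Nearly Linear Size}

The space $D^\perp$ is spanned by its vectors of minimal support. So if some $\dir F$ cannot be defined by equations with at most two unknowns, then Eq.~\ref{eq:two} gives $\omega\ge2$.

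Otherwise each $\dir F$ has a basis with disjoint supports, with at most one vector for each connected component of the graph of its equations. Along a chain, every support for $F_i$ is a union of supports for $F_{i+1}$. All these supports thus form a laminar family. Choose a rooted binary tree in which each of them is the leaf set of a subtree.

The width of $\dir F_i$ at an inner vertex is the number of its supports that are divided by the induced partition. Such a support contains all leaves below the vertex, so there is at most one. Hence $\omega=1$, which proves (c).

For example, on a forward difference stencil the $L^1$-norm of the gradient has $\omega=1$. The $L^\infty$-norm has a cell in the plane $z_2+z_3=2z_1$ and has $\omega=2$.

\subsection{A Fractional Exponent}

Let $V=\{0,1,2\}\times\{0,1\}$ be a patch of six pixels. For $\xi\in[0,1]^V$ put $v_{ij}=\xi_{ij}-\frac12$ and
\[
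\theta(\xi)=\Big|\sum j\,v_{ij}\Big|+\imath\Big\{\sum v_{ij}=\sum i\,v_{ij}=0\Big\}.
\]
Let $D_2$ be the kernel of the two constraints and $D_1$ the kernel of all three forms. The direction space of every cell is $D_1[S]$ or $D_2[S]$ for some $S$. Replacing $D[S]$ by $D$ cannot decrease a width, since $D[S]/\bigoplus_{A\in\cP}D[S\cap A]$ embeds into $D/\bigoplus_{A\in\cP}D[A]$. The pair $D_1\subseteq D_2$ itself comes from a chain of cells. Therefore
\[
\omega=\max_{0\le\lambda\le1}\tw\big(D_1,D_2;(\lambda,1-\lambda)\big).
\]

Let $r_1(S)$ and $r_2(S)$ be the ranks of the vectors $(1,i,j)$ and $(1,i)$, respectively, for $(i,j)\in S$. The two widths of a partition are $w_1=\sum_Sr_1(S)-3$ and $w_2=\sum_Sr_2(S)-2$. Merging blocks does not increase a width, so it suffices to consider trees with inner degrees three. A vertex adjacent to two leaves has $(w_1,w_2)=(2,2)$. For the other vertices there are two shapes of tree.
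\begin{itemize}
\item A central vertex separates three pairs. It has $w_1=3$ and $w_2\ge1$, with equality if the pixels in each pair share the same $i$.
\item A central edge separates two triples. If these are $\{j=0\}$ and $\{j=1\}$, both ends of the edge have widths $(2,3)$. Otherwise they have $w_1=3$ and $w_2\ge2$.
\end{itemize}
The treewidth is thus $\min\{\max\{2,1+2\lambda\},\,3-\lambda\}$. Its maximum is $7/3$, at $\lambda=2/3$, which proves (d). Every single cell of this potential has treewidth at most $2$, so the chains in Eq.~\ref{eq:omega} cannot be omitted.

\section{Conclusion}

For every convex piecewise linear potential we have determined the exponent of $L$ in the smallest LP equivalent to the standard relaxation. Nearly linear size extends to all pairwise piecewise linear potentials. For convex potentials of higher order it is possible exactly when all cells are parallel to spaces defined by two-variable equations, and it fails for the second-order smoothness prior.

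Three questions remain open here. For non-convex potentials we know the worst-case exponent for each order and the exponent of the priors in Theorem~\ref{thm:cor}(b), but not a formula for every individual potential. We have not determined the logarithmic factors or the optimal dependence on the number of pieces. Finally, our lower bound does not cover semidefinite constraints of unbounded order.

\end{document}
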